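# Bias and Variance of Matching Prior to Difference-in-Differences When Controls Run Out

Claude

*Autonomous unpublished manuscript*

**Abstract.** Researchers often match treated and control units one-to-one before running a Difference-in-Differences (DiD) analysis. Ge and Ham (2025) compute the variance of the resulting estimators by assuming that the matches are asymptotically perfect. In their leading example, the Gaussian linear model, such matches do not exist once the group means differ, because comparable controls run out. We drop the assumption and derive the exact limiting bias, variance and normal law under optimal matching without replacement. The results cover Mahalanobis matching, with squared or smoothed distance, in every fixed dimension. They also cover the plain sum of distances in long panels, where the number of matching variables grows and may exceed the sample size. The variance equals the Ge–Ham formula plus two explicit nonnegative terms. As a consequence, matching on pre-treatment outcomes, which always lowers variance under perfect matching, can raise it by an arbitrarily large factor.

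## 1 Introduction

DiD relies on parallel trends, and matching is a popular way to make that assumption more credible. Ham and Miratrix (2024) characterize the bias of this strategy in a linear model with latent confounders. Ge and Ham (2025, Theorems 3.1 and 4.1) add the variance. They conclude that matching on covariates trades sample size against balance, and that matching also on pre-treatment outcomes always reduces variance.

Both papers deliberately idealize the matching step as asymptotically perfect. With a fixed treated fraction, this requires controls to be at least as numerous as treated units in every region (Sävje, 2022). Two normal populations with a common covariance and different means never meet that requirement.

Existing limit theory does not fill the gap. Abadie and Imbens (2012) obtain the idealized variance when the control pool grows much faster than the treated group. Following Guo and Rothenhäusler (2023), Jin (2026) obtains it for proportional group sizes, with squared distance, at most three bounded covariates and propensity scores below one half. Sävje (2022) finds the limiting bias when controls run out, but not the variance. The main results of Liu and Vazquez-Bare (2026) on matched DiD concern matching with replacement. In optimal transport, Kono (2026) derives influence functions from an elliptic equation and obtains root-$n$ limits in dimensions two and three; see also González-Sanz, Mordant and Sheng (2026).

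### 1.1 Our Contributions

First, we find the bias and variance of the matching DiD estimators in the Gaussian model with no assumption on match quality (Theorem 3.1). The Ge–Ham variance formula turns out to hold exactly when the matching variables are either already balanced or unrelated to the outcome.

Second, we correct both of the variance comparisons that guide the choice of matching variables (Sections 3.1 and 3.2).

Third, we prove that sums over the matched controls are asymptotically linear (Theorem 4.1). This result allows non-quadratic objectives, growing dimension, unbounded non-Gaussian covariates and nonlinear outcomes.

Section 2 sets up the problem, Section 3 treats the Gaussian case, Section 4 gives the general result, and Section 5 discusses limitations. Proofs are in the appendices.

## 2 Framework

We observe independent samples of $n_1$ treated units ($Z=1$) and $n_0$ controls ($Z=0$). We condition on the group sizes, put $n=n_0+n_1$, and assume $n_1/n_0\to\kappa\in(0,1)$.

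### 2.1 A Linear Structural Equation Model

**Assumption 2.1 (Gaussian model).** For $t=0,\dots,T$,
$$Y_{i,t}=\beta_{0,t}+\beta_{\theta,t}^\top\theta_i+\beta_{x,t}^\top X_i+\epsilon_{i,t}+\tau Z_i\mathbf 1(t=T).$$
Within each group, the latent $\theta_i$ and the observed $X_i$ are jointly normal, with a group-specific mean and a common nonsingular covariance. The errors are i.i.d. $N(0,\sigma_E^2)$ with $\sigma_E>0$, independent of everything else.

### 2.2 Matching DiD Estimators

**Definition 2.1 (Optimal matching).** Fix $\nu\in[1,2]$, $\eta\ge0$ and matching variables $W$. The matching $\pi^*$ is the injection from treated units to controls that minimizes
$$\sum_i\big(\eta^2+\|W_i-W_{\pi(i)}\|^2\big)^{\nu/2}.$$
We write $M$ for the set of matched controls.

The choice $\nu=1$, $\eta=0$ is the objective stated by Ge and Ham. For $\nu=2$ the value of $\eta$ is irrelevant, and we set $\eta=1$. The estimators are
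$$\hat\tau=\frac1{n_1}\sum_{i:Z_i=1}\big(V_i-V_{\pi^*(i)}\big).$$
For $\hat\tau^X$ we take $W=X$ and $V=Y_T-T^{-1}\sum_{t<T}Y_t$. For $\hat\tau^{X,Y}$ we take $W=(X,Y_0,\dots,Y_{T-1})$ and $V=Y_T$.

**Assumption 2.2 (Design).** One of the following holds.

1. *Short panel.* $T$ is fixed, $\eta>0$, and $\|\cdot\|$ is the Mahalanobis norm of the within-group covariance of $W$.
2. *Long panel, for $\hat\tau^{X,Y}$.* Here $T/(\log n)^3\to\infty$, $\eta\ge0$, $\theta$ is scalar, the post-treatment slopes are fixed, and $T^{-1}\sum_{t<T}\beta_{\theta,t}^2\to\bar\beta^2\in(0,\infty)$. The norm is $\|W\|^2=X^\top\Sigma_{XX}^{-1}X+|\tilde Y|^2/v_T$. In it, $\tilde Y$ is the pre-treatment path minus its population within-group regression on $X$, and $v_T$ is the top eigenvalue of the within-group covariance of $\tilde Y$.

Without covariates, the long-panel norm is the Euclidean distance between pre-treatment paths, up to scale. Put $\eta_*^2=\eta^2+\lambda$, where $\lambda=0$ in a short panel and $\lambda=2\sigma_E^2/\{\bar\beta^2\operatorname{Var}(\theta\mid X,Z)\}$ in a long one.

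### 2.3 The Idealized Formulas

Define the constants
$$\sigma^2=\operatorname{Var}(V\mid W,Z),\qquad b_0=\mathbb E[V\mid W,Z=1]-\mathbb E[V\mid W,Z=0]-\tau .$$
In this notation, Theorem 4.1 and Lemma 4.1 of Ge and Ham give variance $2\sigma^2/n_1$ and bias $b_0$.

Let $a$ be the Mahalanobis distance between the group means of $W$. Let $\gamma$ be the within-group slope of $V$ on the whitened $W$. Write $\gamma_\parallel$ for its component along the mean difference, and $\gamma_\perp^2=|\gamma|^2-\gamma_\parallel^2$. This split follows Rubin and Thomas (1992). In a long panel all these quantities converge, and the symbols denote their limits.

## 3 Variance in the Gaussian Case

Let $U$ be standard normal, with density $\phi$ and upper tail $\bar\Phi$. For $a>0$, define $y_*$, and $x(y)$ for $y\ge y_*$, by
$$\kappa\bar\Phi(y_*-a)=\bar\Phi(y_*),\qquad \kappa\bar\Phi(x(y)-a)=\bar\Phi(y).$$
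Along the mean difference, controls are exhausted beyond $y_*$. There a control at $y$ is paired with a treated unit near $x(y)$. The share of treated units affected is $\varrho=\bar\Phi(y_*-a)$.

With $e=x(y)-y$, put
$$c_\perp=(\eta_*^2+e^2)^{\nu/2-1},\qquad c_\parallel=(\eta_*^2+e^2)^{\nu/2-2}\{\eta_*^2+(\nu-1)e^2\}.$$
Both equal one for squared distance. Let $\omega$ be the unique minimizer of
$$\int_{y_*}^\infty\Big(\frac{\omega'^2}{x'c_\parallel}+\frac{\omega^2}{c_\perp}\Big)\phi\,dy\quad\text{subject to }\omega(y_*)=1. \tag{1}$$
Finally, set
$$\begin{aligned}
B&=\mathbb E(U+a-y_*)_+-\kappa^{-1}\mathbb E(U-y_*)_+,\\
L_\parallel&=\operatorname{Var}\{(U+a-y_*)_+\}+\kappa^{-1}\operatorname{Var}\{(U-y_*)_+\},\\
L_\perp&=\frac2\kappa\int_{y_*}^\infty(1-\omega)^2\phi\,dy .
\end{aligned}$$
For $a=0$, set all three to zero.

**Theorem 3.1 (Bias and Variance of Matching DiD Estimators).** Under Assumptions 2.1 and 2.2,
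$$\mathbb E\hat\tau-\tau\to b_0+B\gamma_\parallel,\qquad n_1\operatorname{Var}(\hat\tau)\to\mathcal V:=2\sigma^2+L_\parallel\gamma_\parallel^2+L_\perp\gamma_\perp^2,$$
and $\sqrt{n_1}(\hat\tau-\mathbb E\hat\tau)\Rightarrow N(0,\mathcal V)$. If $a>0$, then $B>0$ and $0<L_\parallel,L_\perp\le2\varrho$. In particular, $\mathcal V=2\sigma^2$ if and only if $a=0$ or $\gamma=0$.

Appendix B contains the proof. For $\kappa=1/2$ and $a=1$, we get $\varrho\approx0.75$, $B\approx0.31$ and $L_\parallel\approx1.08$. The term $L_\perp$ shows that a shortage of controls in one direction also spoils chance balance in the directions where the groups do not differ.

### 3.1 Matching on $X$

The variance of the unmatched DiD estimator, multiplied by $n_1$, tends to $(1+\kappa)(\sigma^2+|\gamma|^2)$. Matching on $X$ therefore lowers the limiting variance if and only if
$$(1+\kappa-L_\parallel)\gamma_\parallel^2+(1+\kappa-L_\perp)\gamma_\perp^2>(1-\kappa)\sigma^2 .$$
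Setting $L_\parallel=L_\perp=0$ recovers Lemma 3.2 of Ge and Ham, which thus overstates the gain from matching.

### 3.2 Matching on $X$ and Pre-Treatment Outcomes

Under perfect matching, adding $Y_0$ never raises the variance (Ge and Ham, Lemma 3.3). Optimal matching does not share this property.

**Corollary 3.1 (Matching on $Y_0$ can hurt without bound).** Take a short panel with $T=1$ and scalar $X,\theta$ that are uncorrelated within groups, with variances $\sigma_x^2,\sigma_\theta^2$. Suppose the group means of $X$ agree, those of $\theta$ differ, and the slopes $\beta_x$ and $\beta_\theta\neq0$ are constant in time. Let $r=\beta_\theta^2\sigma_\theta^2/(\beta_\theta^2\sigma_\theta^2+\sigma_E^2)$ be the reliability. Then
$$n_1\operatorname{Var}(\hat\tau^X)\to4\sigma_E^2,\qquad n_1\operatorname{Var}(\hat\tau^{X,Y})\to\sigma_E^2\Big\{2(1+r)+\frac{L_\parallel r^2}{1-r}\Big\}+L_\perp\beta_x^2\sigma_x^2 .$$
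The ratio of the second limit to the first tends to infinity as $\sigma_E\to0$.

For $\kappa=1/2$, $a=1$, $r=0.9$ and $\beta_x=0$, the second limit is about $12.6\sigma_E^2$, while the idealized formula gives $3.8\sigma_E^2$.

A long pre-treatment history does not remove the problem. It sends $b_0$ to zero, but a fraction $B/a$ of the gap between the groups' mean untreated post-period outcomes remains as bias.

## 4 Results in General Settings

Let each unit carry a signal $u\in\mathbb R^d$, with $d$ fixed, and independent noise $\xi\sim N(0,I_D)$. Controls have $u\sim P_0$. Treated units have $u=u^\circ+\mu_n$, where $u^\circ\sim P_1$ and the deterministic shift $\mu_n$ tends to zero. A pair costs
$$\Big(\eta^2+|u-u'|^2+\lambda_n\frac{|\xi-\xi'|^2}{2D}\Big)^{\nu/2}.$$

**Assumption 4.1 (Sampling).** Each $P_z$ has a $C^1$ density $p_z$ whose ratio to some nondegenerate normal density is bounded above and away from zero. One of the following holds:

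- $D=0$, the noise term is absent, $\lambda_n=\lambda=0$ and $\eta>0$;
- $D/(\log n)^3\to\infty$ and $\lambda_n\to\lambda\in(0,\infty)$.

The limiting cost is $c(v)=(\eta_*^2+|v|^2)^{\nu/2}$, with $\eta_*^2=\eta^2+\lambda$. The population version of matching is a transport problem with a density constraint, studied for squared distance by De Philippis et al. (2016). We assume that its solution is regular.

**Assumption 4.2 (Population matching).** There are a $C^1$ function $\psi\ge0$ and a bi-Lipschitz bijection $G$ of $\mathbb R^d$, with $\sup_x|Gx-x|<\infty$, such that:

1. $Gx$ is the unique minimizer of $y\mapsto c(x-y)+\psi(y)$.
2. The set $S=\{\psi>0\}$ is empty or has locally Lipschitz boundary.
3. The image $Q$ of $P_1$ under $G$ has density $q$, with $\kappa q=p_0$ a.e. on $S$ and $\kappa q<p_0$ a.e. off $S$.

Here $\psi$ is the scarcity price of a control, and $S$ is the region where controls run out. If $\kappa p_1<p_0$ a.e., the assumption holds with $\psi=0$. Appendix B verifies it in the Gaussian model.

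The first-order condition is $\nabla\psi(Gx)=\nabla c(x-Gx)$. Hence $G$ is the identity off $S$ and maps $S$ onto $S$. Differentiating shows that, at $y=Gx$,
$$A(y):=\{\nabla^2c(x-y)+\nabla^2\psi(y)\}^{-1}=\nabla G(x)\,\{\nabla^2c(x-y)\}^{-1}. \tag{2}$$
This matrix is symmetric, bounded and uniformly positive definite.

For $f\in H^1(Q)$, let $h$ minimize $\int_S\nabla h^\top A\nabla h\,dQ$ among functions in $H^1(Q)$ equal to $f$ off $S$. The law $Q$ satisfies a Poincaré inequality, being a Lipschitz image of a bounded perturbation of a normal law. Since also $Q(S)<1$, the minimizer exists, is unique, and depends continuously on $f$.

**Theorem 4.1 (Asymptotic Linearity of Matched Sums).** Let Assumptions 4.1 and 4.2 hold. Let $f$ be locally Lipschitz with polynomially bounded gradient, and put $F=\sum_{j\in M}f(u_j)$. Then $F/n_1\to\int f\,dQ$ in $L^1$, and
$$\operatorname{Var}\Big(F-\sum_{i:Z_i=1}h(Gu_i^\circ)-\sum_{j:Z_j=0}(f-h)(u_j)\Big)=o(n).$$

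The proof is in Appendix A. Intuitively, an extra treated unit at $u$ starts a chain of rematches that ends at a previously unused control. The value $h(Gu)$ is the limiting mean of $f$ at that control.

**Corollary 4.1 (General outcomes).** Suppose also that $\mu_n=0$, and that in each group $(u,V)$ has a fixed law, is independent of $\xi$, and has $\mathbb EV^2<\infty$. Let $f(u)=\mathbb E[V\mid u,Z=0]$ be as in Theorem 4.1, and let $\sigma_0^2(u)=\operatorname{Var}(V\mid u,Z=0)$. Then
$$n_1\operatorname{Var}(\hat\tau)\to\operatorname{Var}\{V-h(Gu)\mid Z=1\}+\kappa^{-1}\operatorname{Var}\{(f-h)(u)\mid Z=0\}+\int\sigma_0^2\,dQ,$$
and $\sqrt{n_1}(\hat\tau-\mathbb E\hat\tau)$ is asymptotically normal with this variance.

When $S$ is empty, $h=f$ and $Q=P_1$. The limit is then the Abadie–Imbens variance from which Ge and Ham start.

## 5 Discussion

In the Gaussian model, $\kappa$ and $a$ determine the affected share $\varrho$. The idealized variance is too small by at most $2\varrho|\gamma|^2/n_1$ to first order. It is a good guide when this is small relative to $2\sigma^2/n_1$, and Theorem 3.1 supplies the correction otherwise.

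Our results have three main limitations. First, the normal limits are centered at the exact mean, and we give no rate for the convergence of that mean. Second, the norm uses population covariances, and group sizes are held fixed. Third, in short panels with $\nu<2$ we need $\eta>0$, although $\eta$ may be arbitrarily small. The unsmoothed sum of distances is covered only in long panels.

## Appendix A. Proof of Theorem 4.1

We study the mean response of $F$ to one extra unit. We show that it is nearly a smooth function of the unit's signal, identify its limit, and then use the Hoeffding decomposition.

Several ideas are borrowed. Perturbing the objective by a multiple of the statistic appears in Jin (2026), and linearization through the Efron–Stein inequality in del Barrio and Loubes (2019). The exchange inequalities in Lemma A.1 are classical (Shapley, 1962; Hirai and Murota, 2004). Passing from a semidefinite discrete Hessian to convexity of an expectation follows Dughmi et al. (2011). The Gaussian rotation is the Maurey–Pisier device (Pisier, 1986).

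### A.1 Notation

Put $s=n^{-4}$. The positive constants $C$ and $c_0$ do not depend on $n$ and may change from line to line. An event is *negligible* if its probability is $O(n^{-K})$ for every $K$. All variables below have second moments polynomial in $n$, so dropping a negligible event changes an expectation by $O(n^{-K})$.

In Lemmas A.1–A.6 we allow $p_z$ to be multiplied, before the shift, by $1+n^{-1/2}\varphi_z$. Here $\varphi_z$ is a fixed $C_c^\infty$ function minus its $P_z$-mean.

Let $N(\bar u,\Sigma)$ be the normal law of Assumption 4.1 for the group under discussion, shifted by $\mu_n$ for the treated. Give each unit independent auxiliary variables $\tilde u\sim N(0,\Sigma)$ and $\tilde\xi\sim N(0,I_D)$, which do not enter the costs. Its *type* is $w=(u,\xi,\tilde u,\tilde\xi)$, with law $P$. Replacing the law of $u$ by $N(\bar u,\Sigma)$ gives a Gaussian law $\Gamma$ with $c_0\Gamma\le P\le C\Gamma$. Let $R^u_\alpha$ rotate the pair $(u-\bar u,\tilde u)$ by the angle $\alpha$, and let $R^\xi_\alpha$ rotate $(\xi,\tilde\xi)$. Both preserve $\Gamma$.

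If $D>0$, choose $\delta_n$ with $\delta_n^2D/\log n\to\infty$ and $\delta_n^3D\to0$. Put $\delta_n'=(\delta_nD)^{-1/2}$, so that $\delta_n=o(\delta_n')$. If $D=0$, set both to zero and ignore all statements about $\xi$.

The *Gram event* is that the Gram matrix of all the vectors $\xi/\sqrt D$ and $\tilde\xi/\sqrt D$ is entrywise within $\delta_n$ of the identity. Its complement is negligible. On it, pair costs have bounded Hessians in $u$. The costs and their $u$-gradients are within $O(\delta_n)$ of those of $\bar c_n(u-u')$, where $\bar c_n(v)=(\eta^2+\lambda_n+|v|^2)^{\nu/2}$. Moreover $\bar c_n\to c$ uniformly, together with two derivatives.

Let $\mathcal C$ be the optimal cost and $\operatorname{ex}(\pi)$ the excess cost of a matching $\pi$. For a perturbation $b$ of the pair costs, let $b(\pi)$ be its sum over $\pi$. Define the *regret*
$$\operatorname{Reg}(b)=\max_\pi\{b(\pi^*)-b(\pi)-\operatorname{ex}(\pi)\}.$$
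This is the loss from keeping $\pi^*$ after the perturbation. It is nonnegative and convex in $b$. It is unchanged if a function of the treated unit alone is added to $b$.

For a unit $o$, let $\mathsf d_o(\pi)$ be its signal minus its partner's. Let $\mathsf g_o(\pi)$ be the gradient of the cost of $\pi$ in $u_o$. Both are zero if $o$ is unmatched. A star denotes the value at $\pi^*$. Put $G_1=G$ and $G_0=G^{-1}$.

### A.2 Preliminary Lemmas

**Lemma A.1 (Exchanges).**

(i) Almost surely, adding a treated unit adds exactly one control to $M$. Adding a control either leaves $M$ unchanged or substitutes the new control for one old control. Call the old control whose status changes the *counterpart* of the added unit.

(ii) Let $I$ be a set of $m$ units of one group. Suppose $b$ affects only pairs containing a unit of $I$, through a common function of the two types that may depend on the units outside $I$. Let $b_o$ be the part affecting one unit $o\in I$. Then
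$$\mathbb E\operatorname{Reg}(b)\le m\,\mathbb E\operatorname{Reg}(b_o).$$

(iii) Let $y_i$ be the signal of the counterpart of treated unit $i$, regarded as added last. An extra control that is matched to $i$ has the same counterpart as $i$. For every Borel set $E$,
$$\mathbb P\{(u_i,y_i)\in E\}\le C\,\mathbb P\{\text{an extra control is matched to some }i'\text{ with }(u_{i'},y_{i'})\in E\}^{1/3}.$$

*Proof.* (i) Away from coincident units, the costs of two distinct matchings differ by a nonzero analytic function. So optima are almost surely unique. The symmetric difference of two matchings consists of alternating paths and cycles. Swapping the matchings on one component preserves the sum of their costs.

Compare the optima before and after adding a unit. A swap on a component that misses this unit would contradict uniqueness. The difference is therefore empty or a single path starting at the unit, which gives (i).

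(ii) Condition on the units outside $I$. Add to each type a flag saying whether $b$ applies. Fix $m-2$ units of $I$, and let $\mathcal C(\cdot)$ be the optimal cost after adding the listed types. Put
$$H(w,w')=\mathcal C(w,w')-\mathcal C(w)-\mathcal C(w')+\mathcal C(\emptyset).$$

Compare an optimum for $\{w,w'\}$ with one for $\emptyset$ or for $\{w''\}$. The units $w$ and $w'$ lie in different components, because a path joining them would have even length yet begin and end in the same matching. In the first comparison, swapping on the component of $w$ gives $H\ge0$.

In the second comparison, one of the two units, say $w'$, lies outside the component of $w''$. Swapping on the components of $w$ and $w''$ gives $\mathcal C(w,w')+\mathcal C(w'')\ge\mathcal C(w',w'')+\mathcal C(w)$. Hence
$$H(w,w')\ge\min\{H(w,w''),H(w',w'')\}.$$
Each relation $\{H>t\}$ is thus symmetric and transitive, so its indicator is a positive semidefinite kernel. The same holds for $H=\int_0^\infty\mathbf 1\{H>t\}\,dt$.

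Let $\Psi(t)$ be the expected optimal cost when the units of $I$ are flagged independently with probability $t$. Let $\varsigma$ be the flagged law minus the unflagged law. It has total mass zero, so $\Psi''=m(m-1)\,\mathbb E\iint H\,d\varsigma\,d\varsigma\ge0$. By exchangeability,
$$\mathbb E\operatorname{Reg}(b)=\Psi(0)+m\mathbb Eb_o(\pi^*)-\Psi(1)\le m\mathbb Eb_o(\pi^*)-\Psi'(0)=m\,\mathbb E\operatorname{Reg}(b_o).$$

(iii) If the extra control takes $i$, the other pairs form the optimum without $i$. This proves the first claim. For a sample $\mathcal X$, let $\mathcal A(\mathcal X)$ be the set of control types that would take $i$ if added.

We show that if two types $w,w'\in\mathcal A(\mathcal X)$ are both added, one of them takes $i$. Let $\pi$ be the new optimum and $\pi^-$ the optimum of $\mathcal X-i$. Suppose neither takes $i$. By (i), the difference between $\pi$ and $\pi^-+(i,w)$ is a path from $w'$, and it reaches $i$ just before $w$. So the component of $i$ in $\pi\triangle\pi^-$ is a path from $i$ to $w'$. By symmetry it is a path from $i$ to $w$, a contradiction.

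Now let $P$ be the control law and $j$ the partner of $i$. Summing over the $n_0$ possible values of $j$ gives $\mathbb P\{n_0P(\mathcal A(\mathcal X-j))\le\varepsilon\}\le\varepsilon$. Given $j$ and $\mathcal X-j$, the type $w_j$ has law $P$ conditioned on $\mathcal A(\mathcal X-j)$.

Under this conditional law, let $p$ be the mass of the types that lose $i$ to at most a fraction $\varepsilon$ of rivals. Counting contests among these types gives $p^2/2\le\varepsilon p$. Any rival that beats $w_j$ lies in $\mathcal A(\mathcal X)$. Therefore $\mathbb P\{n_0P(\mathcal A(\mathcal X))\le\varepsilon^2\}\le3\varepsilon$.

The probability on the right of (iii) is thus at least $(n_1/n_0)\varepsilon^2[\mathbb P\{(u_i,y_i)\in E\}-3\varepsilon]$. Take $\varepsilon=\mathbb P\{(u_i,y_i)\in E\}/6$. ∎

**Lemma A.2 (Stability).** Fix $\delta>0$, a compact set $\mathcal K$ and a sequence $\varepsilon_n\to0$. Outside a negligible event, every matching that is optimal for some pair costs within $\varepsilon_n$ of $c(u_i-u_j)$ has these properties:

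1. $|\mathsf d_o-(u_o-G_zu_o)|\le\delta$ for each unit $o$ of group $z$ with $u_o\in\mathcal K$.
2. All controls in $\mathcal K\cap\{\psi\ge\delta\}$ are matched.
3. The empirical law of the matched controls is within $\delta$ of $Q$ in the bounded Lipschitz metric.

*Proof.* Put $\mathcal D(x,y)=c(x-y)+\psi(y)-c(x-Gx)-\psi(Gx)$. It is nonnegative and vanishes only at $y=Gx$. Up to $o(n)$ and a term that does not depend on the matching, the cost is
$$\sum_{\text{pairs}}\mathcal D(u_i,u_j)+\sum_{j\text{ unmatched}}\psi(u_j). \tag{3}$$

To build a competitor, cut a large ball into small cells. Match each treated $i$ within the cell of $Gu_i$ as far as possible, and match the rest arbitrarily. By Assumption 4.2 and Hoeffding's inequality, this places all but a small fraction of the treated units. It also uses all but a small fraction of the controls in cells contained in $S$. On the other cells $\psi$ is small. The exceptional units contribute little by Cauchy–Schwarz, since empirical fourth moments are bounded outside a negligible event. So for each $\varepsilon>0$, the minimum of (3) is at most $\varepsilon n$ outside a negligible event.

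It now suffices to consider deterministic sequences of samples whose empirical laws converge to $P_0$ and $P_1$ and for which (3) is $o(n)$. The empirical law of the pairs then converges to that of $(x,Gx)$ with $x\sim P_1$. This gives property 3. It also shows that there are pairs near $(x,Gx)$ for every $x$.

Suppose a matched unit has $u_o\to u$. Exchanging partners with a unit of the same group near $u'$ cannot lower the cost. Since $\nabla^2c$ is bounded,
$$\{\nabla c(\mathsf d_o)-\nabla c(u'-G_zu')\}\cdot(u'-u+o(1))\ge-C|u'-u|^2-o(1).$$
Letting $u'$ approach $u$ from all directions gives $\nabla c(\mathsf d_o)\to\nabla c(u-G_zu)$. By strict convexity, $\mathsf d_o\to u-G_zu$.

Suppose unmatched controls converge to $y$. Take equally spaced points $y^0\notin S,\ y^1,\dots,y^N=y$. For each $k<N$, take a pair near $(G^{-1}y^k,y^k)$ and move its treated unit to the next control. The change in cost tends to
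$$\sum_k\mathcal D(G^{-1}y^k,y^{k+1})-\psi(y)=O(1/N)-\psi(y).$$
Hence $\psi(y)=0$ and $G_0y=y$. This completes properties 1 and 2. ∎

The next lemma controls near-ties at one unit. Fix $R_0=2+\sup|Gx-x|$ and define
$$\begin{aligned}
\operatorname{dist}_o(\pi)&=|\mathsf g_o-\mathsf g_o^*|+\big(1\wedge|\mathsf d_o-\mathsf d_o^*|+\delta_n'\mathbf 1\{o\text{ changes partner}\}\big)\,\mathbf 1\{|\mathsf d_o|\wedge|\mathsf d_o^*|\le R_0\},\\
\operatorname{Tie}_o(t)&=\max_\pi\{t\operatorname{dist}_o(\pi)-\operatorname{ex}(\pi)\}.
\end{aligned}$$
Becoming matched or unmatched counts as a change of partner. Let $\rho_t^u$ and $\rho_t^\xi$ be the regrets caused by applying $R_t^u$ and $R_t^\xi$ to $o$ alone.

**Lemma A.3 (One unit).** For $t=O(s)$,
$$\mathbb E\rho^u_t\le Ct^2+O(n^{-K}),\qquad\mathbb E\rho_t^\xi\le C\delta_nt^2+O(n^{-K}).$$
For $t$ a fixed multiple of $s$ and smooth $\chi:\mathbb R^d\to[0,1]$,
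$$t^{-2}\,\mathbb E[\chi(u_o)\operatorname{Tie}_o(t)]\le C\big\|(1+|u|)\chi+|\nabla\chi|\big\|_{L^2(\Gamma)}+O(1/n),$$
uniformly in $\chi$. For fixed $\chi$ of compact support, the upper limit of the left side is at most $C\int\chi\,dP_z$.

*Proof.* Since $P$ and $\Gamma$ are comparable, we may give $o$ the law $\Gamma$. We work on the Gram event. There $|\mathsf g_o^*|^2$ is at most a constant times the cost of the pair containing $o$. As $\mathbb E\mathcal C=O(n)$, exchangeability shows that $\mathsf g_o^*$ is bounded in $L^2$.

*Rotating the signal.* Let $u_t$ be the rotated signal, and view $\mathcal C$ as a function of $u_o$. Its gradient is $\mathsf g_o^*$ a.e. The regret is the change in the cost of $\pi^*$ minus the change in $\mathcal C$. Apply Taylor's formula to the first change and exchangeability of $(u,u_t)$ to the second:
$$\begin{aligned}
\mathbb E[\chi\rho_t^u]={}&(\cos t-1)\,\mathbb E[\chi\,(u-\bar u)\cdot\mathsf g_o^*]+O\big(t^2\mathbb E\chi+t^2/n\big)\\
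&+\tfrac12\mathbb E[\{\chi(u_t)-\chi(u)\}\{\mathcal C(u_t)-\mathcal C(u)\}].
\end{aligned}$$
By Cauchy–Schwarz, $t^{-2}\mathbb E[\chi\rho^u_t]$ obeys the first bound claimed for $\operatorname{Tie}_o$.

By Lemma A.2, $\mathsf g_o^*$ converges in probability to the Lipschitz field $\mathsf g(u)=\nabla c(u-G_zu)$. For fixed $\chi$ of compact support, the two main terms divided by $t^2$ therefore converge to
$$\tfrac12\mathbb E[\nabla\chi^\top\Sigma\mathsf g-\chi\,(u-\bar u)\cdot\mathsf g]=-\tfrac12\mathbb E[\chi\operatorname{tr}(\Sigma\nabla\mathsf g)]\le C\,\mathbb E\chi .$$
So the second bound holds for $\rho_t^u$ as well.

Fix $\pi$. With probability at least $c_0$, the vector $\tilde u$ has length at most 4 and component at least 3 along $\mathsf g_o^*-\mathsf g_o$. If also $|u|\le n$, then $\rho_t^u\ge t|\mathsf g_o-\mathsf g_o^*|-\operatorname{ex}(\pi)-Ct^2$. Hence
$$\max_\pi\{t|\mathsf g_o-\mathsf g_o^*|-\operatorname{ex}(\pi)\}\le C(\mathbb E_{\tilde u}\rho_t^u+t^2). \tag{4}$$

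*Rotating the noise.* On the Gram event, the first two derivatives of any pair cost in the angle are $O(\delta_n)$, at all angles. The first derivative at zero is odd in $\tilde\xi_o$. The rotation does not change $\mathbb E[\chi\mathcal C]$. So for every $t'>0$,
$$\mathbb E[\chi\rho^\xi_{t'}]\le C\delta_nt'^2\,\mathbb E\chi+O(n^{-K}).$$

Suppose $\pi$ changes the partner of $o$ and $|\mathsf d_o|\wedge|\mathsf d_o^*|\le R_0$. The first derivatives for $\pi^*$ and $\pi$ differ by
$$\{a_1(\xi_o-\xi')-a_2(\xi_o-\xi'')\}\cdot\tilde\xi_o/D .$$
Here $\xi'$ and $\xi''$ belong to the two partners, a missing partner has coefficient zero, and $\max(a_1,a_2)\ge c_0$. By near orthogonality, this is a centered normal variable with standard deviation at least $c_0D^{-1/2}$. Take $t'=t\delta_n^{-1/2}$, so that $t'D^{-1/2}=t\delta_n'$. As in (4), outside a negligible event all such $\pi$ satisfy
$$t\delta_n'-\operatorname{ex}(\pi)\le C(\mathbb E_{\tilde\xi}\rho^\xi_{t'}+t^2). \tag{5}$$

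Finally, for such $\pi$, local strong convexity of $\bar c_n$ gives $1\wedge|\mathsf d_o-\mathsf d_o^*|\le C(|\mathsf g_o-\mathsf g_o^*|+\delta_n)$. Thus (4) and (5), with $t$ replaced by $Ct$, bound $\operatorname{Tie}_o(t)$. ∎

Write $sf$ for the perturbation that charges $sf(u_j)$ for using control $j$. Put $\Lambda(f)=\mathbb E\operatorname{Reg}(sf)/(ns^2)$.

**Lemma A.4 (Charging for controls).** If $f$ is bounded and Lipschitz, then $\Lambda(f)=O(1)$. For $f_r(u)=1\wedge(|u|-r)_+$, we have $\Lambda(f_r)\le C(e^{-r}+1/n)$ uniformly in $r\ge0$.

*Proof.* Let $\chi_0(v)=(1-|v|)_+$. For a treated signal $x$ and a control signal $y$, write
$$f(y)-f(x)=\{f(y)-f(x)\}\chi_0(x-y)-f(x)\{1-\chi_0(x-y)\}+f(y)\{1-\chi_0(x-y)\}.$$
Assign the first two terms to the treated unit and the third to the control. As a function of that unit's $\mathsf d_o$, each term is bounded, Lipschitz, zero at the origin and constant outside the unit ball. Its one-unit regret is therefore at most $\operatorname{Tie}_o(Cs)$. For $f_r$, each term vanishes unless $|u_o|\ge r-1$. Now apply convexity of the regret, Lemma A.1(ii) and Lemma A.3. ∎

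### A.3 The Response to One Unit

Let $f$ be bounded and Lipschitz. Let $I$ be a set of $m$ units of group $z$, let $o\in I$, and let $\mathcal F$ be generated by the units outside $I$. With $F^{-o}$ denoting $F$ after deleting $o$, define
$$k(w)=\mathbb E[F-F^{-o}\mid w_o=w,\mathcal F],\qquad\bar k(w)=\mathbb Ek(w).$$
By Lemma A.1(i), $|k|\le2\|f\|_\infty$. The function $\bar k$ does not depend on $I$.

Suppose the units of $I$ are moved independently by one $\mathcal F$-measurable rule, possibly randomized. Suppose the rule changes their law to $(1+sg)P$ with $g$ bounded. Let $b$ be the resulting change in pair costs, and $u_o'$ the new signal of $o$. We claim that
$$\mathbb E\int kg\,dP\le\frac{1-z}{s}\,\mathbb E\big[\mathbf 1\{o\in M\}\{f(u_o')-f(u_o)\}\big]+\frac{\mathbb E\operatorname{Reg}(b)}{ms^2}+\frac nm\Lambda(f)+O(1/n). \tag{6}$$

To prove this, let $sF_s$ be the increase in optimal cost caused by the charge $sf$. Then $F_s=F-\operatorname{Reg}(sf)/s$. Let $F_s'$ be the same quantity after the move. Using $\pi^*$ as a competitor in the moved and charged problem gives
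$$s(F_s'-F_s)\le s\sum_{j\in M}\{f(u_j')-f(u_j)\}+\operatorname{Reg}(b)+\operatorname{Reg}(sf).$$
The likelihood ratio of the moved sample is $1+s\sum_{i\in I}g(w_i)+O(n^2s^2)$. Also $\mathbb E|F-F_s|=O(ns)$ by Lemma A.4. Hence
$$\mathbb E(F_s'-F_s)=ms\,\mathbb E\int kg\,dP+O(n^3s^2),$$
and (6) follows.

**Lemma A.5 (Regularity, tails and values off $S$).**

(i) Let $\Pi_J$ be the $L^2(\Gamma)$ projection onto polynomials in $u$ of degree at most $J$. If $m/n$ stays away from zero, then $\lim_J\limsup_n\mathbb E\|k-\Pi_Jk\|_2^2=0$.

(ii) In either group, the probability that $o$ has a counterpart whose signal is longer than $r$ is at most $Ce^{-c_0r}$.

(iii) For $f\in C_c^\infty$, we have $\bar k-zf\to0$ in measure off $S$.

*Proof.* (i) Let $R_\alpha$ be either rotation. Put $E=\{k\circ R_\alpha>k\}$ and $N=\lceil1/(\ell s)\rceil$, where $\ell>0$ is bounded. Rotate a unit of type $w$ by $\alpha/N$ with probability
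$$c_0\frac{d\Gamma}{dP}(w)\,\frac1N\sum_{i=0}^{N-1}\mathbf 1_E(R_{-i\alpha/N}w).$$
The change in law telescopes to $(c_0/N)(\mathbf 1_{R_\alpha E}-\mathbf 1_E)\Gamma$. Its integral against $k$ is $(c_0/2N)\int|k\circ R_\alpha-k|\,d\Gamma$. By (6), Lemma A.1(ii) and Lemma A.3,
$$\begin{aligned}
\mathbb E\int|k\circ R^u_\alpha-k|\,d\Gamma&\le C\Big(\alpha\int|\nabla f|\,d\Gamma+\alpha^2\ell+\frac{n\Lambda(f)}{m\ell}\Big)+O\Big(\frac1{n\ell}\Big),\\
\mathbb E\int|k\circ R^\xi_{\pi/2}-k|\,d\Gamma&\le C\Big(\delta_n\ell+\frac{n\Lambda(f)}{m\ell}\Big)+O\Big(\frac1{n\ell}\Big).
\end{aligned} \tag{7}$$

The rotation $R^\xi_{\pi/2}$ resamples $\xi$. Taking $\ell$ large in the second line shows that $k$ is asymptotically equal in $L^2$ to its average over $\xi$.

With $\ell=1/\alpha$, the first line has upper limit $O(\alpha)$. Since $k$ is bounded, so does
$$\mathbb E\|k\circ R_\alpha^u-k\|_2^2=2\sum_j(1-\cos^j\alpha)\,\mathbb E\|k_j\|_2^2,$$
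where $k_j$ is the Hermite component of degree $j$ in $u$. Letting $J\to\infty$ and then $\alpha\to0$ proves (i).

(ii) First let $z=0$ and $m\le(n_0-n_1)/2$. Let $\mathcal B$ be the set of control types that stay unmatched when added alone to the units outside $I$. By Lemma A.1(i), they stay unmatched when more controls arrive. So $k=0$ on $\mathcal B$.

For $j\in I$, the event $\{w_j\in\mathcal B\}$ is contained in $\{j\notin M\}$. By exchangeability, their probabilities are $1-n_1/(n_0-m+1)$ and $1-n_1/n_0$, which differ by $O(m/n)$. The units of $I$ are independent of $\mathcal B$ and form a simple random sample of the controls. Hence, for $|\varphi|\le1$,
$$\mathbb E\Big|\int_{\mathcal B}\varphi(u)\,dP-\frac1{n_0}\sum_{j\notin M}\varphi(u_j)\Big|\le C\Big(\frac mn+m^{-1/2}\Big). \tag{8}$$
The term $m/n$ comes from counting the units at which the two events differ, so it bounds that part of the error for all $\varphi$ at once.

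Take $f=f_r$, $\alpha=\pi/2$, $\ell=(e^{-r}+1/n)^{1/3}$ and $m=\lceil\ell n\rceil$. We may assume $\ell$ is small. Then (7) and Lemma A.4 give $\mathbb E\iint|k(w)-k(w')|\,dP\,dP\le C\ell$. By (8), $P(\mathcal B)\ge(1-\kappa)/2$ except with probability $C\ell$. Since $k$ vanishes on $\mathcal B$, we get $\mathbb E\int|k|\,dP\le C\ell$.

For a matched control, $F-F^{-o}$ is $f_r(u_o)$ minus the value of $f_r$ at its counterpart. The probability of a counterpart beyond $r+1$ is therefore at most $C\ell$. It is also at most $Cne^{-r}$ by a union bound. The smaller of the two is at most $Ce^{-c_0r}$. Lemma A.1(iii) transfers the bound to treated units.

(iii) Let $z=0$ and $m=\lceil\varepsilon n\rceil$. The integral of $1\wedge|\Pi_Jk|$ over $\mathcal B$ is at most $C\|k-\Pi_Jk\|_2$. For fixed $J$, these functions belong to a deterministic family that is equicontinuous on compact sets. Apply (8) on a finite net of this family, and use Lemma A.2 for the limit of the unmatched controls. Letting $J\to\infty$ and using (i) gives
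$$\limsup_n\mathbb E\int|k|\,d(P_0-\kappa Q)\le C\varepsilon,$$
with $\xi$ integrated out. By Jensen's inequality the same holds for $\bar k$, for every $\varepsilon$. As $p_0>\kappa q$ off $S$, this proves the claim for controls.

Now take $0\le f\le1$ equal to one on a small ball and zero outside a slightly larger one, and cover a large set by such balls. It follows that the probability that an extra control lies off $S$ and has a counterpart farther away than a fixed distance tends to zero. By Lemma A.2, a treated unit in a compact subset of the interior of $S^c$ has its partner off $S$. Lemma A.1(iii) then gives the same conclusion for treated units, since $\partial S$ is null. Hence $\bar k\to f$ off $S$ when $z=1$. ∎

**Lemma A.6 (Limit of the response).** For $f\in C_c^\infty$, $\bar k$ converges in $L^2$ to $h\circ G$ for treated units and to $f-h$ for controls.

*Proof.* By Lemma A.5(i), every subsequence has a further subsequence along which $\bar k$ converges in $L^2$ to a bounded function $k_\infty(u)$.

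Let $I$ be the whole group, and move $u$ to $u+sv(u)$, where $v$ is Lipschitz with compact support. The function $g$ in (6) is bounded and converges in $L^1$ to $-\operatorname{div}(p_zv)/p_z$. The one-unit regret is at most $\operatorname{Tie}_o(s|v(u_o)|)+Cs^2|v(u_o)|^2$. Apply Lemma A.1(ii), and then Lemma A.3 with a fine partition of unity. Inequality (6) becomes
$$-\int k_\infty\operatorname{div}(p_zv)\,du\le C\Big(1+\int|v|^2\,dP_z\Big).$$
By the Riesz representation theorem, $k_\infty\in H^1(P_z)$.

Next take $\zeta\in C_c^\infty(S)$ and
$$v(u)=\{\nabla^2c(u-G_zu)\}^{-1}\nabla\zeta(G_zu).$$
This field is Lipschitz with compact support in $S$. We show that its regret has mean $o(ns^2)$.

For a moved unit at $u$ with partner at $u''$, put $\tilde b=b+s\zeta(u'')-s\zeta(u)$. By Lemma A.2, the optima before and after the move both use every control in the support of $\zeta$. The added terms thus have the same sum over both, and $\operatorname{Reg}(b)\le\operatorname{Reg}(\tilde b)$ outside a negligible event.

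Let $\pi$ be optimal after the one-unit perturbation $\tilde b_o$, and fix a small $\delta>0$. By Lemma A.2, $\tilde b_o$ vanishes at both $\pi$ and $\pi^*$ unless $u_o$ lies in a fixed compact set. On that set, $\mathsf d_o$ and $\mathsf d_o^*$ are within $\delta$ of $u_o-G_zu_o$, and $o$ is matched whenever $v(u_o)\ne0$.

Up to $O(s\delta_n)$, the perturbation $\tilde b_o$ equals
$$\bar c_n(\mathsf d_o+sv)-\bar c_n(\mathsf d_o)+s\zeta(u_o-\mathsf d_o)-s\zeta(u_o).$$
By the choice of $v$, its gradient in $\mathsf d_o$ is $o(s)$ at $u_o-G_zu_o$. Its Hessian is $O(s)$. Since $\delta_n=o(\delta_n')$, for large $n$ we have
$$|\tilde b_o(\pi)-\tilde b_o(\pi^*)|\le C\delta s\operatorname{dist}_o(\pi).$$
So $\operatorname{Reg}(\tilde b_o)\le\operatorname{Tie}_o(C\delta s)$. Lemmas A.1(ii) and A.3 give $\limsup\mathbb E\operatorname{Reg}(b)/(ns^2)\le C\delta^2$, and $\delta$ is arbitrary.

Inequality (6) now yields
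$$\int\nabla\{k_\infty-(1-z)f\}\cdot v\,dP_z\le C,$$
with $C$ independent of $\zeta$. The left side is linear in $\zeta$, so it is zero.

Put $\tilde h=k_\infty\circ G^{-1}$ if $z=1$, and $\tilde h=f-k_\infty$ if $z=0$. Then $\tilde h\in H^1(Q)$, and $\tilde h=f$ off $S$ by Lemma A.5(iii). By (2), the identity just proved reads
$$\int_S\nabla\tilde h^\top A\nabla\tilde\zeta\,dQ=0,$$
with $\tilde\zeta=\zeta$ if $z=1$ and $\tilde\zeta=\zeta\circ G^{-1}$ if $z=0$. Since $\partial S$ is locally Lipschitz and $G$ is bi-Lipschitz, both classes are dense among the functions in $H^1(Q)$ that vanish off $S$. Hence $\tilde h=h$. ∎

### A.4 Main Result

The convergence of $F/n_1$ follows from Lemma A.2, because sums of $|f|$ over $M$ are dominated by sums over all controls.

For the variance, first let $f\in C_c^\infty$. Use the unshifted signals as coordinates, so that their laws do not depend on $n$. Let $\mathcal R$ be the difference in the theorem, centered. Let $\mathcal R_{jl}$ be its Hoeffding kernel in $j$ treated units and $l$ controls, and put
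$$r_{jl}=\Big\{\tbinom{n_1}j\tbinom{n_0}l\big/n\Big\}^{1/2}\mathcal R_{jl}.$$
Then $\operatorname{Var}(\mathcal R)/n=\sum\|r_{jl}\|^2$. By Lemma A.1(i),
$$\sum(j+l)\|r_{jl}\|^2=n^{-1}\sum_o\mathbb E\operatorname{Var}(\mathcal R\mid\text{all units but }o)\le C.$$
It therefore suffices to show that $r_{jl}\to0$ for each fixed $(j,l)$.

*Approximation by polynomials.* Let $\Pi_J$ now denote the projection onto the same polynomials in $L^2(P)$. Suppose $j\ge1$, and let $I$ be half of the treated group. Up to an $\mathcal F$-measurable term, $\mathbb E[\mathcal R\mid w_o,\mathcal F]$ equals $k-h\circ G$. Orthogonality of the Hoeffding terms gives
$$\mathbb E\|(1-\Pi_J)(k-h\circ G)\|^2\ge\tbinom{n_1-m}{j-1}\tbinom{n_0}l\|(1-\Pi_J)\mathcal R_{jl}\|^2\ge c_{jl}\|(1-\Pi_J)r_{jl}\|^2,$$
where $\Pi_J$ acts on one treated argument and $c_{jl}>0$. The left side is small for large $J$ by Lemma A.5(i). The same argument applies to each control argument. So for large $n$, $r_{jl}$ is arbitrarily close to a fixed finite-dimensional space of polynomials in the signals.

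*Weak convergence.* Let $\Theta_n(x,y)$ be the mean of $\mathcal R/\sqrt n$ when $p_1$ and $p_0$ are multiplied by $1+x\varphi_1/\sqrt n$ and $1+y\varphi_0/\sqrt n$. Then
$$\Theta_n(x,y)=\sum_{j,l}x^jy^l\Big\{\tbinom{n_1}j\tbinom{n_0}l\,n^{-j-l}\Big\}^{1/2}\langle r_{jl},\varphi_1^{\otimes j}\otimes\varphi_0^{\otimes l}\rangle .$$
The coefficients are at most $C^{1+j+l}/\sqrt{j!\,l!}$ in absolute value. Hence the $\Theta_n$ are uniformly bounded on compact subsets of $\mathbb C^2$.

For real $(x,y)$, Lemma A.6 under the reweighted laws gives
$$\partial_x\Theta_n=\frac{n_1}n\int(\bar k-h\circ G)\varphi_1\,dP_1\to0.$$
Likewise $\partial_y\Theta_n\to0$. Since $\Theta_n(0,0)=0$, Montel's theorem shows that every coefficient tends to zero.

By polarization, the tensors $\varphi_1^{\otimes j}\otimes\varphi_0^{\otimes l}$ span a dense set of the kernels in the signals that are centered in each argument and symmetric within each group. Combined with the polynomial approximation, this gives $\|r_{jl}\|\to0$.

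*General $f$.* Choose $f^{(i)}\in C_c^\infty$ converging to $f$ locally uniformly and in $H^1(Q)$, under a common polynomial envelope. The Efron–Stein inequality gives $\operatorname{Var}(F)\le\sum_o\mathbb E(F-F^{-o})^2$. Apply it to $f-f^{(i)}$. By Lemma A.5(ii), the resulting variance divided by $n$ tends to zero as $i\to\infty$, uniformly in large $n$. The linear terms converge by continuity of $f\mapsto h$. ∎

## Appendix B. Proofs of the Remaining Results

*Proof of Corollary 4.1.* With $e_j=V_j-f(u_j)$,
$$n_1\hat\tau=\sum_{i:Z_i=1}V_i-F-\sum_{j\in M}e_j .$$
By Theorem 4.1, the first two terms equal
$$\sum_i\{V_i-h(Gu_i)\}-\sum_j(f-h)(u_j)$$
up to a constant and an error that is $o(\sqrt n)$ in $L^2$.

Condition on all matching variables and all treated outcomes. The last sum then has independent centered terms. Its conditional variance divided by $n_1$ tends to $\int\sigma_0^2\,dQ$ in $L^1$. This follows from Lemma A.2 after approximating $\sigma_0^2$ in $L^1(P_0)$ by bounded Lipschitz functions. Lindeberg's condition holds because the sum over $M$ is dominated by the sum over all controls.

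The last sum is uncorrelated with the rest, which gives the variance. Conditional characteristic functions give the normal limit. ∎

*Proof of Theorem 3.1.* In a short panel, let $u$ be the whitened $W$ and take $D=0$. In a long panel, let $u$ consist of the whitened $X$ and the standardized leading principal component of $\tilde Y$. The remaining components, centered and divided by $\sigma_E$, form $\xi$. Then $D=T-1$ and $\lambda_n=2D\sigma_E^2/v_T\to\lambda$. The vector $\xi$ has the same law in both groups and is independent of $(u,V)$. After a translation and a rotation, Assumption 4.1 holds with $P_0=N(0,I)$ and $P_1=N((a,0,\dots,0),I)$.

If $a=0$, take $\psi=0$, so that $h=f$. Now let $a>0$. The ratio $\bar\Phi(y-a)/\bar\Phi(y)$ increases from $1$ to $\infty$. So $y_*$ is unique, and $y<x(y)<y+a$ for $y>y_*$. With the increasing hazard $\mathsf h=\phi/\bar\Phi$,
$$1\le x'(y)=\frac{\mathsf h(y)}{\mathsf h(x(y)-a)}\le\frac{\mathsf h(y)}{\mathsf h(y-a)}\le C\qquad(y>y_*).$$

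Extend $x$ by $x(y)=y$ below $y_*$. Define
$$G^{-1}y=(x(y_1),y_2,\dots,y_d),\qquad\psi(y)=\int_{-\infty}^{y_1}\partial_1c\big(x(t)-t,0,\dots,0\big)\,dt .$$
For fixed $u$, the function $c(u-y)+\psi(y)$ is smallest when $y_l=u_l$ for all $l\ge2$. Its derivative in $y_1$ then has the sign of $x(y_1)-u_1$. So $Gu$ is the unique minimizer, and $S=\{y_1>y_*\}$.

The definition of $x$ gives $\kappa q=p_0$ on $S$. The ratio $p_1/p_0$ increases in $y_1$ and has $P_0$-average $1/\kappa$ over $S$. Hence $\kappa p_1<p_0$ off $S$, and Assumption 4.2 holds.

By (2), on $S$ the matrix $\nu A$ is diagonal, with first entry $1/(x'c_\parallel)$ and other entries $1/c_\perp$. For $f(y)=y_1$ we have $h(y)=y_1\wedge y_*$, since this function has zero energy on $S$.

For $f(y)=y_l$ with $l\ge2$ we have $h(y)=\omega(y_1)y_l$, where $\omega=1$ below $y_*$. To check this, take $\zeta\in C_c^\infty(S)$ and put $\zeta_l(y_1)=\mathbb E_{P_0}[y_l\zeta\mid y_1]$. Gaussian integration by parts shows that $\int_S\nabla h^\top A\nabla\zeta\,dQ$ is proportional to
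$$\int_{y_*}^\infty\Big(\frac{\omega'\zeta_l'}{x'c_\parallel}+\frac{\omega\zeta_l}{c_\perp}\Big)\phi\,dy,$$
which vanishes by (1).

Now apply Theorem 4.1 to the imbalance $\sum_iu_i-\sum_{j\in M}u_j$. Up to constants and errors that are $o(\sqrt n)$ in $L^2$, its first coordinate is
$$\sum_{i:Z_i=1}(u^\circ_{i1}-y_*)_+-\sum_{j:Z_j=0}(u_{j1}-y_*)_+,$$
and its $l$th coordinate is
$$\sum_{i:Z_i=1}\{1-\omega((Gu_i^\circ)_1)\}u^\circ_{il}-\sum_{j:Z_j=0}\{1-\omega(u_{j1})\}u_{jl}.$$
These sums are uncorrelated and jointly asymptotically normal. Their variances divided by $n_1$ tend to $L_\parallel$ and $L_\perp$. The mean imbalance divided by $n_1$ tends to $\int(u-Gu)\,dP_1=(B,0,\dots,0)$. Here $B>0$ because $x(y)>y$ beyond $y_*$.

In the Gaussian model, $V$ is a constant plus $(\tau+b_0)Z+\gamma^\top u$ plus an independent $N(0,\sigma^2)$ residual, with coefficients that converge in a long panel. The $2n_1$ residuals entering $\hat\tau$ are independent of the matching and contribute $2\sigma^2$. This proves the three limits.

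The Gaussian Poincaré inequality gives $L_\parallel\le\varrho+\kappa^{-1}\bar\Phi(y_*)=2\varrho$, and clearly $L_\parallel>0$. Truncation in (1) shows that $0\le\omega\le1$, so $L_\perp\le2\varrho$. The constant function $1$ does not solve the Euler–Lagrange equation of (1), so $L_\perp>0$. ∎

*Proof of Corollary 3.1.* For $W=X$ we have $a=0$ and $\sigma^2=2\sigma_E^2$. For $W=(X,Y_0)$, let $\delta_\theta$ be the difference between the group means of $\theta$. Gaussian regression gives
$$a^2=\frac{r\delta_\theta^2}{\sigma_\theta^2},\qquad\sigma^2=(1+r)\sigma_E^2,\qquad\gamma_\parallel^2=\frac{r^2\sigma_E^2}{1-r},\qquad\gamma_\perp^2=\beta_x^2\sigma_x^2 .$$
Substitute these into Theorem 3.1. As $\sigma_E\to0$, we have $r\to1$, while $a$ and $L_\parallel$ have positive limits. ∎
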